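# THE SHARP RANGE OF THE SUBGRADIENT INEQUALITY UNDER LOCAL MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that local monotonicity of a subgradient mapping around a regular subgradient implies the subgradient inequality of convex analysis on some smaller neighborhood. We study how small that neighborhood may have to be, in every dimension $n\ge2$. For regular locally Lipschitz functions, and for convex composite functions with a constraint qualification, the inequality holds up to a barrier of explicit height $E$. This height is best possible for every bounded open convex product neighborhood and every modulus of monotonicity $\sigma\ge0$. As $L\to\infty$, the worst-case radius of validity is asymptotic to $2E/L$ for regular $L$-Lipschitz functions, to $\sqrt{8E/L}$ for $L$-weakly convex functions, and to $(2+\sqrt2)\sqrt{E/L}$ for functions with $L$-Lipschitz gradient. These radii are also asymptotically sharp for trust regions in the proximal point algorithm. For general lower semicontinuous functions that satisfy the inequality at the reference pair, we characterize the open convex product neighborhoods on which plain monotonicity extends it to all pairs.

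**Keywords:** *variational convexity, local monotonicity, radius of optimality, mountain passes, sharp constants, proximal point algorithm.*

## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous (lsc), with $n\ge2$, and let $\widehat\partial f$ and $\partial f$ be its regular and limiting subgradient mappings [13]. We work near one element of $\operatorname{gph}\partial f$. After a translation and the subtraction of an affine function, that element is $(0,0)$ and $f(0)=0$.

Fix bounded open convex neighborhoods $X$ and $V$ of $0$, a level $\varepsilon\in(0,\infty]$ and a modulus $\sigma\ge0$. The corresponding localization of $\partial f$ is
$$G=[X_\varepsilon\times V]\cap\operatorname{gph}\partial f,\qquad X_\varepsilon=\{x\in X\mid f(x)<\varepsilon\}.\tag{1.1}$$

**Definition 1** (admissibility). *The lsc function $f$ is admissible if $f(0)=0$, $0\in\widehat\partial f(0)$ and*
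$$(v'-v)\cdot(x'-x)\ge\sigma|x'-x|^2\quad\text{for all }(x,v),(x',v')\in G.\tag{1.2}$$

Rockafellar [10, Theorems 1 and 2] proved that an admissible function is variationally convex at $0$ for $0$, and strongly so when $\sigma>0$. The main step is that, once $X$, $V$ and $\varepsilon$ have been made sufficiently smaller,
$$f(x')\ge f(x)+v\cdot(x'-x)+\tfrac\sigma2|x'-x|^2\quad\text{for all }(x,v)\in G,\ x'\in X.\tag{1.3}$$
This inequality supplies the convex minorant in the definition of variational convexity. It also makes $0$ a local minimizer and lets proximal point steps be carried out by minimization. Our question is how far from the origin it can be guaranteed.

Without further information there is no guarantee. Write $\mathbb B$ and $\mathbb B^\circ$ for the closed and open unit balls, take $X=V=\mathbb B^\circ$, and consider
$$f(x)=\min\{|x|,\,2\eta-|x|\},\qquad \eta>0\text{ small}.\tag{1.4}$$
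Here $G=\{0\}\times V$, so $f$ is admissible for every $\sigma$. Yet $f(x)<0$ when $|x|>2\eta$. The function is 1-Lipschitz, but it has a low ridge which the localization does not detect. We will see that regularity forces such a ridge to have a definite height.

**Definition 2** (regular type). *The function $f$ is of regular type if one of the following holds:*

(i) *$f$ is locally Lipschitz on $X$, and $\partial f=\widehat\partial f$ there;*

(ii) *$f=g\circ F$ on $X$, with $g$ proper, lsc and convex and $F$ of class $\mathcal C^1$, and at each $x\in X\cap\operatorname{dom}f$ the only normal $y$ to $\operatorname{dom}g$ at $F(x)$ with $\nabla F(x)^Ty=0$ is $y=0$.*

Case (ii) includes nonlinear programs that satisfy the Mangasarian–Fromovitz condition at their feasible points in $X$.

Let $s$ be the support function of $V$, and put $\beta=\sup_{v\in V}|v|$. For $v\in V$ define
$$q_v(y)=\min_z\big\{v\cdot z+\tfrac\sigma2|z|^2+s(y-z)\big\}.$$
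This is a convex $\mathcal C^1$ function whose gradient at $y$ is the projection of $v+\sigma y$ on $\operatorname{cl}V$. It satisfies
$$v\cdot y\le q_v(y)\le\min\{s(y),\ v\cdot y+\tfrac\sigma2|y|^2\}.$$
We study (1.3) in the form
$$f(x')\ge f(x)+q_v(x'-x).\tag{1.5}$$
This is the inequality in (1.3) whenever $v+\sigma(x'-x)\in\operatorname{cl}V$, and so always when $\sigma=0$. The modification is needed because $G$ says nothing about curvature at slopes outside $V$. Indeed, $q_0$ is itself admissible.

Our first two theorems depend on the number
$$E=\min\Big\{\varepsilon,\ \min_{w\in\operatorname{bd}X}\big[q_0(w)+s(-w)\big]\Big\}\in(0,\infty).\tag{1.6}$$
For $X=\alpha\mathbb B^\circ$, $V=\beta\mathbb B^\circ$ and $\varepsilon=\infty$, it is
$$E=\begin{cases}\alpha\beta+\frac12\sigma\alpha^2&\text{if }\sigma\alpha\le\beta,\\[2pt] 2\alpha\beta-\beta^2/(2\sigma)&\text{if }\sigma\alpha\ge\beta.\end{cases}$$

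**Theorem 1** (the exact barrier height). *Let $f$ be admissible and of regular type. Let $D$ be the set of points that can be joined to $0$ by a path in $X$ along which the supremum of $f(y)+s(-y)$ is less than $E$. Then (1.5) holds for every $x'\in D$ and every $(x,v)\in G$ such that $x\in D$ or $s(x)+s(-x)<E$. In particular, $f\ge0$ on $D$.*

*The constant is optimal for every choice of $X,V,\varepsilon,\sigma$. Given $E'>E$, there are admissible functions $f$ with Lipschitz gradient, and corresponding points $z$ arbitrarily near to $0$, such that $f(z)<0$ while $f(y)+s(-y)<E'$ on $[0,z]$.*

The examples show why (1.6) has two terms. Their ridge is a steadily descending one, which leaves $X$ near a point $w$. There it must still stand above $q_0(w)$, and to keep its gradients out of $V$ it must lose at least $s(-w)$ in height on the way.

**Definition 3** (radius of validity). *For admissible $f$, let $\rho(f)$ be the supremum of the numbers $\rho\geq 0$ such that $\rho\mathbb B^\circ\subset X$ and (1.5) holds for all $(x,v)\in G$ and $x'$ with $|x|<\rho$, $|x'|<\rho$.*

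Consider three classes $\mathcal F_j(L)$ of admissible functions, each with two associated constants.

| $j$ | condition on $X$ | $\gamma_j$ | $\theta_j$ |
|---|---|---|---|
| 1 | $f$ is $L$-Lipschitz and $\partial f=\widehat\partial f$ | $2$ | $1$ |
| 2 | $f+\frac L2\lvert\cdot\rvert^2$ is convex, possibly with value $\infty$ | $\sqrt8$ | $1/2$ |
| 3 | $f$ is differentiable with $L$-Lipschitz gradient | $2+\sqrt2$ | $1/2$ |

**Theorem 2** (asymptotically sharp radii). *Every $f\in\mathcal F_j(L)$ has $\rho(f)\ge\rho$ whenever $\rho>0$ satisfies*
$$4\beta\rho+L(\rho/\gamma_j)^{1/\theta_j}\le E.\tag{1.7}$$
*For fixed $X,V,\varepsilon,\sigma$ and $L\to\infty$,*
$$\inf_{f\in\mathcal F_j(L)}\rho(f)=(1+o(1))\,\gamma_j\,(E/L)^{\theta_j}.\tag{1.8}$$
*The same asymptotic formula holds for the infimum over $\mathcal F_j(L)$ of the distance from $0$ to $\{f<0\}$.*

For $j=3$ the direct argument gives only a radius of order $1/L$, within which $\nabla f$ stays in $V$ and $f$ is therefore convex. The true order is $1/\sqrt L$. Example (1.4) shows that regularity cannot be omitted from Theorem 1 or from the case $j=1$.

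For general lsc functions we can instead assume the inequality at the single pair $(0,0)$ and ask to which other pairs it spreads. Put
$$d(z)=\min_{w\in\operatorname{bd}X}s(z-w)\quad\text{for }z\in X.$$

**Theorem 3** (the exact neighborhoods without regularity). *Let $\sigma=0$, and let $X'\subset X$ and $V'\subset V$ be open convex neighborhoods of $0$. The following are equivalent:*

(a) *every admissible $f$ with $f\ge0$ on $X$ satisfies $f(x')\ge f(x)+v\cdot(x'-x)$ for all $(x,v)\in G\cap[X'\times V']$ and $x'\in X'$;*

(b) *this holds for every such $f$ of class $\mathcal C^\infty$;*

(c) *$v\cdot z\le\min\{\varepsilon,d(z)\}$ for all $(z,v)\in X'\times V'$.*

For instance, let $\varepsilon=\infty$, $X'=aX$ and $V'=bV$ with $a,b\in(0,1]$. For Euclidean balls centered at $0$, condition (c) reads $a(1+b)\le1$. The best common factor $a=b$ is then $(\sqrt5-1)/2$. For $X=V=(-1,1)^n$ the condition is $a(1+nb)\le1$, and the best common factor is asymptotic to $n^{-1/2}$.

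Without localization, monotonicity of $\partial f$ makes $f$ convex, as Poliquin showed [9]. The local theorem of [10] has been extended to negative moduli [11] and to infinite dimensions [6]. Exact formulas are known for the best modulus as the neighborhood shrinks [4, 12], and Phat and Rockafellar [8] derive ordinary convexity of locally Lipschitz functions from variational convexity at all subgradients. As far as we know, the optimal size of the neighborhood in (1.3) has not been determined before.

Our proofs use several older ideas. Lemma 1 combines penalization, as in [10], with the passage to strict subsolutions used for eikonal equations [5]. Lemma 2 is a mountain pass argument [1]. It uses Chang's pseudo-gradient fields [2], chosen to control two functions at once in the spirit of Schechter's bounded mountain pass lemma [15]. Ridges that escape from the region under study are familiar from smooth functions whose only critical point is a nonglobal minimizer [14]. What we add is the exact height of the ridge and the resulting sharp radii. Section 3 draws the consequences for the proximal point algorithm.

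## 2 Proofs of Theorems 1, 2 and 3

Throughout, $\psi(y)=s(-y)$ and $\bar\partial$ denotes Clarke's generalized gradient [3]. Every $b\in-\partial\psi(y)$ lies in $\operatorname{cl}V$ and has $b\cdot y=-\psi(y)$.

We begin by deriving the first assertion of Theorem 2 from Theorem 1. All three classes are of regular type. For $j=2$, use $F(x)=(x,-\frac L2|x|^2)$ and $g(x,t)=\varphi(x)+t$, where $\varphi$ is the lsc hull of $f+\frac L2|\cdot|^2+\delta_X$.

Assume (1.7). Since $E\le2\beta|w|$ on $\operatorname{bd}X$, we have $\rho\mathbb B\subset X$. Let $(x,v)\in G$ with $|x|<\rho$, so that $s(x)+s(-x)<E$. Theorem 1 with $x'=0$ gives $f(x)\le v\cdot x\le\beta\rho$.

Suppose (1.5) fails at a point $x'$ with $\ell=|x'|\in(0,\rho)$. Then $f(x')<a:=3\beta\rho$. We claim that the function $\phi(t)=f(tx'/\ell)$ satisfies
$$\phi(t)\le a+L(\rho/\gamma_j)^{1/\theta_j}\quad\text{on }[0,\ell].\tag{2.1}$$
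For $j=1$ this follows from $\phi(t)\le\min\{Lt,\,a+L(\ell-t)\}$. For $j=2$ it follows from $\phi(t)\le a+\frac L2t(\ell-t)$.

For $j=3$, suppose the maximum $M$ of $\phi$ exceeds $a$. It is attained at an interior point $t$, and $\phi'(0)=\phi'(t)=0$. Hence $M\le Lt^2/4$ and $M-a\le L(\ell-t)^2/2$. These give $\ell\ge(2+\sqrt2)\sqrt{(M-a)/L}$, which proves (2.1).

On $[0,x']$ we also have $\psi\le\beta\ell<\beta\rho$. Thus $x'\in D$ by (1.7), and the failure of (1.5) contradicts Theorem 1.

The next lemma is the common tool for Theorems 1 and 3. It needs no regularity.

**Lemma 1.** *Let $f$ be admissible, let $(x,v)\in G$, and let $O\subset X$ be open. Let $u$ be Lipschitz on $\mathbb R^n$, with $u\le\varepsilon$ on $O$ and*
$$b\in\operatorname{cl}V,\qquad(b-v)\cdot(y-x)\le\sigma|y-x|^2\qquad\text{for all }y\in O,\ b\in\bar\partial u(y).\tag{2.2}$$
*Suppose that the lower limit of $f-u$ from within $O$ is nonnegative at every point of $\operatorname{bd}O$, and that $f(x)\ge u(x)$ if $x\in O$. Then $f\ge u$ on $O$.*

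**Proof.** Suppose $f-u$ takes a value $-3\kappa<0$ in $O$. The set $C=\{y\in O\mid f(y)-u(y)\le-\kappa\}$ is compact and does not contain $x$. Put
$$u_\eta(y)=(1-\eta)u(y)+\eta\big(v\cdot y-\eta|y-x|^2\big).$$
Take $\eta\in(0,1)$ so small that $|u_\eta(y)-u(y)|<\kappa$ and $v-2\eta(y-x)\in V$ for all $y\in X$.

The minimum of $f-u_\eta$ over $C$ is less than $-2\kappa$, whereas $f-u_\eta>-2\kappa$ on $O\setminus C$. So $f-u_\eta$ attains its minimum over $O$ at some $a\in C$. The sum rule [13, 10.10] provides $b_0\in\bar\partial u(a)$ with
$$b=(1-\eta)b_0+\eta\big(v-2\eta(a-x)\big)\in\partial f(a).$$
Here $b\in V$ and $f(a)<u(a)\le\varepsilon$, so $(a,b)\in G$. But $a\ne x$, and
$$(b-v)\cdot(a-x)\le[(1-\eta)\sigma-2\eta^2]\,|a-x|^2<\sigma|a-x|^2.$$
This contradicts (1.2). $\square$

We now prove Theorem 3, starting with the implication from (c) to (a). Given $(x,v)$ and $x'$ as in (a), let $K=\operatorname{conv}\{0,x,x'\}\subset X'$. Because $V'$ is open and $d$ is continuous and positive on $X$, condition (c) yields
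$$m:=\min_{z\in K}\big[\min\{\varepsilon,d(z)\}-v\cdot z\big]>0.$$
Put $\kappa=\min\{m,\ f(x)-v\cdot x\}$ and
$$u(y)=\kappa+\max_{z\in K}\{v\cdot z-s(z-y)\}.$$
This function is concave. It satisfies $u(y)-u(y')\le s(y-y')$, so its supergradients lie in $\operatorname{cl}V$. Also $u(y)\le\kappa+v\cdot y$, with equality on $K$. Thus $v$ is a supergradient at $x$, and concavity gives (2.2).

By the choice of $\kappa$, we have $u\le\varepsilon$ everywhere, $u\le0$ on $\operatorname{bd}X$, and $u(x)\le f(x)$. Lemma 1 with $O=X$ gives $f\ge u$ on $X$. At $0$ this says $\kappa\le0$, so that $\kappa=f(x)-v\cdot x$. At $x'$ it is then the required inequality.

Clearly (a) implies (b). Suppose (c) fails at $(z,v)$, in which case $z\ne0$. We choose an affine function $\ell$ and a linear function $\xi$ with $\xi(z)=1$ as follows.

- If $v\cdot z>\varepsilon$, let $\ell\equiv\varepsilon$ and take any such $\xi$.
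- Otherwise $v\cdot z>d(z)$. As $n\ge2$, there is $w\in\operatorname{bd}X$, linearly independent of $z$, with $s(z-w)<v\cdot z$. Require $\xi(w)=1$. Using a supporting hyperplane at $w$, choose $\ell\ge0$ on $X$ with $\ell(w)=0$ and $s(z-w)<\ell(z)<v\cdot z$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. For $M,N>0$ put
$$f=M\xi^2(1-\xi)^2+(1-\chi(\xi))\,N|\cdot|^2+\chi(\xi)\,\ell.$$
Then $f\ge0=f(0)$ on $X$, and $f(z)=\ell(z)<v\cdot z$.

On the half-space $\{\xi<\frac18\}$, the function $f$ is convex and at least $N|\cdot|^2$. For large $N$, independently of $M$, the function $f(y)-v\cdot y$ therefore has a local minimizer $x\in X'$ with $|x|\le|v|/N$ and $0\le f(x)\le|v|^2/N<\varepsilon$. Thus $(x,v)\in G$. Fix $N$ so large that also
$$f(x)+v\cdot(z-x)\ge v\cdot z-|v|^2/N>f(z).$$

For large $M$ we have $\nabla f\notin V$ on $X\cap\{\frac18\le\xi\le\frac14\}$. On $\{\xi\ge\frac14\}$ we have $f\ge\varepsilon$ in the first case above. In the second case, $\nabla f\cdot(z-w)=\ell(z)>s(z-w)$ there, so $\nabla f\notin V$. Hence $G$ lies over the half-space where $f$ is convex. So $f$ is admissible and violates (b). This proves Theorem 3.

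We turn to Theorem 1. Regularity enters through the following lemma.

**Lemma 2.** *If $f$ is admissible and satisfies* (i) *of Definition 2, then $f\ge q_0$ on $D$.*

**Proof.** In this case $\partial f=\bar\partial f$ on $X$. Fix $\lambda\in(0,1)$ and put
$$u_0=\lambda\big(\lambda q_0-(1-\lambda)\psi\big),\qquad u_1=-\lambda\psi,\qquad \Phi_i=f-u_i.$$
Then
$$\Phi_1-\Phi_0=\lambda^2(q_0+\psi).\tag{2.3}$$

Let $y\in X_\varepsilon\setminus\{0\}$. We have $\nabla q_0(y)\in\operatorname{cl}V$, $|\nabla q_0(y)|\le\sigma|y|$ and $\psi(y)>0$. Hence the compact convex set $K(y)=\operatorname{conv}[\bar\partial u_0(y)\cup\bar\partial u_1(y)]$ lies in
$$\{b\in V\mid b\cdot y<\sigma|y|^2\}.$$
By (1.2), applied with the pair $(0,0)$, this set misses the compact convex set $\partial f(y)$. So some vector has negative inner product with all of $\partial f(y)-K(y)$. By upper semicontinuity the same vector works near $y$.

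A partition of unity now gives a smooth vector field on $X_\varepsilon\setminus\{0\}$ along whose trajectories both $\Phi_0$ and $\Phi_1$ decrease. On each compact subset of $X_\varepsilon\setminus\{0\}$, the rates of decrease are bounded away from zero.

Since $0\in\widehat\partial f(0)$ and $q_0(y)=O(|y|^2)$, there is $r>0$ such that $r\mathbb B\subset X_\varepsilon$ and $\Phi_0>0$ on $r\mathbb B\setminus\{0\}$. Let
$$U=\Big\{y\in r\mathbb B^\circ\ \Big|\ \Phi_0(y)<\min_{|y'|=r}\Phi_0(y')\Big\}.$$
This is an open neighborhood of $0$ which trajectories cannot leave. Let $A$ consist of $U$ and all points whose trajectories enter $U$. Then $A$ is open, trajectories starting in $A$ remain in $A$ as long as they exist, and $\Phi_0\ge0$ on $A$.

We claim that $A\cap\Omega$ is relatively closed in
$$\Omega=\{y\in X\mid\Phi_1(y)<\lambda^2E\}\subset X_\varepsilon.$$
Otherwise take $y\in(\Omega\cap\operatorname{cl}A)\setminus A$. Its trajectory avoids $U$. By continuous dependence on initial points it stays in $\operatorname{cl}A$, so $\Phi_0\ge0$ along it. By (2.3), the trajectory satisfies
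$$q_0+\psi\le\lambda^{-2}\Phi_1(y)<E,\qquad f\le\Phi_1(y)<\varepsilon.$$
For $0\le c<E$, the set $\{q_0+\psi\le c\}$ is compact and convex, contains $0$ and misses $\operatorname{bd}X$, so it lies in $X$. The trajectory therefore stays in a compact subset of $X_\varepsilon\setminus\{0\}$. It exists for all time and drives $\Phi_0$ to $-\infty$, a contradiction.

It follows that the component of $\Omega$ containing $0$ lies in $A$. Any given point of $D$ belongs to that component for all $\lambda$ near enough to $1$. Letting $\lambda\nearrow1$ in $\Phi_0\ge0$ completes the proof. $\square$

Still in case (i), we pass from the pair $(0,0)$ to other pairs. Here $D$ is the component containing $0$ of the open set $\{y\in X\mid f(y)+\psi(y)<E\}$. For $0<c<E$ let
$$O=\{y\in D\mid f(y)+\psi(y)<c\}.$$
By Lemma 2, $\operatorname{cl}O$ lies in the compact set $\{q_0+\psi\le c\}\subset X$. As $D$ is a component, it follows that $\operatorname{cl}O\subset D$ and
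$$f=c-\psi\quad\text{on }\operatorname{bd}O.\tag{2.4}$$

First let $(x,v)\in G$ with $s(x)+\psi(x)<E$. We show that $x\in D$. Choose $c$ with $s(x)+\psi(x)<c<E$, and put
$$u(y)=c-\psi(x)-s(x-y).$$
This function is concave, has its supergradients in $\operatorname{cl}V$, and has $v$ as a supergradient at $x$. So it satisfies (2.2). Subadditivity of $s$ gives $u\le c-\psi<\varepsilon$. If $x\notin O$, Lemma 1 and (2.4) would yield $0=f(0)\ge u(0)>0$. Hence $x\in O\subset D$.

Now let $(x,v)\in G$ with $x,x'\in D$. Choose $c\in(0,E)$ so that $x,x'\in O$, and put
$$u(y)=\min\{f(x)+q_v(y-x),\ c-\psi(y)\}.$$
Then $u<\varepsilon$, $u(x)=f(x)$, and $u\le f$ on $\operatorname{bd}O$. The conditions in (2.2) are convex in $b$, so it is enough to check them for each term of the minimum where that term is active [3, 2.3.12].

For the first term they follow from $|\nabla q_v(y-x)-v|\le\sigma|y-x|$. Where the second is active, each $b\in-\partial\psi(y)$ satisfies
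$$b\cdot(y-x)\le\psi(x)-\psi(y)\le c-f(x)-\psi(y)\le q_v(y-x)\le v\cdot(y-x)+\tfrac\sigma2|y-x|^2.$$
Lemma 1 therefore gives $f(x')\ge u(x')$. Because $f(x')<c-\psi(x')$, this is (1.5).

Next we reduce case (ii) to case (i). Fix $(x,v)$ and $x'$ as in Theorem 1. If $\varepsilon=\infty$, replace it by a finite number exceeding $E$ and $f(x)$. Choose $\lambda<1$ so near to $1$ that the hypotheses on $x$ and $x'$ still hold with $\lambda X$ in place of $X$, both for the paths and in (1.6).

For large integers $i$, the functions $g_i(p)=\inf_{p'}\{g(p')+i|p-p'|\}$ are finite and convex, and they increase to $g$. Since $g_i^*=g^*+\delta_{i\mathbb B}$, the functions $g_i$ and $g$ have the same subgradients of norm less than $i$, and the same values where these occur. The function $f_i=g_i\circ F\le f$ satisfies (i). By [13, 10.6],
$$\partial f=\nabla F^T\partial g(F),\qquad\partial f_i=\nabla F^T\partial g_i(F).$$
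Let $G_i$ be the localization (1.1) of $f_i$ over $\lambda X$. For large $i$ it contains $(0,0)$ and $(x,v)$, with $f_i=f$ at $0$ and at $x$.

We claim that $G_i\subset G$ for large $i$. Otherwise there are, along a subsequence, points $x_i\in\lambda X$ and vectors $y_i\in\partial g_i(F(x_i))$ with
$$|y_i|=i,\qquad f_i(x_i)<\varepsilon,\qquad\nabla F(x_i)^Ty_i\in V.$$
We may assume $x_i\to x^*\in X$ and $y_i/i\to y$. Then $|y|=1$ and $\nabla F(x^*)^Ty=0$. For each fixed large $m$ we get $g_m(F(x^*))\le\varepsilon$, and so $x^*\in\operatorname{dom}f$. For $p\in\operatorname{dom}g$ and $i\ge m$,
$$y_i\cdot(p-F(x_i))\le g(p)-g_m(F(x_i)).$$
Dividing by $i$ shows that $y$ is normal to $\operatorname{dom}g$ at $F(x^*)$, contrary to (ii).

Thus $f_i$ is admissible over $\lambda X$ for large $i$. Case (i) gives (1.5) for $f_i$, and hence for $f$. This proves the first part of Theorem 1.

It remains to construct the examples. The following lemma gives the second part of Theorem 1. Together with (1.7), it also gives both asymptotic assertions of Theorem 2, because $f\ge0$ on $\rho(f)\mathbb B^\circ$.

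**Lemma 3.** *Let $j\in\{1,2,3\}$ and $E'>E$. There is $\eta>0$ such that, for all large $L$, there exist a $\mathcal C^1$ function $f\in\mathcal F_j(L)$ and a point $z$ with*
$$|z|\le\gamma_j(E'/L)^{\theta_j},\qquad f(z)\le-\eta,\qquad f+\psi<E'\ \text{ on }[0,z].$$
*Moreover $f(x)\ge0$ whenever $(x,v)\in G$.*

**Proof.** Write $\gamma=\gamma_j$ and $\theta=\theta_j$. We erect a thin ridge, with crest near a function $k$, on a convex base $h$. The construction has a parameter $\lambda>1$.

*The base and the crest.* Let $w$ attain the inner minimum in (1.6). Choose a unit vector $e\perp w$, with its sign such that the minimum defining $q_0(w)$ is attained in the half-space $Z=\{a\mid e\cdot a\le0\}$. Put
$$h_0(x)=\lambda\min_{a\in Z}\big\{\tfrac\sigma2|a|^2+s(x-a)\big\},$$
$$k_0(x)=\begin{cases}h_0(x)+\lambda\varepsilon&\text{if }E=\varepsilon,\\ h_0(\lambda w)+\lambda s(x-\lambda w)+\lambda-1&\text{if }E<\varepsilon.\end{cases}$$
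Both functions are convex and $\lambda\beta$-Lipschitz, and $h_0\ge0=h_0(0)$. Since $h_0(x)\le h_0(\lambda w)+\lambda s(x-\lambda w)$, the difference $k_0-h_0$ is bounded below by a positive constant. The number $t_0=k_0(0)$ tends to $E$ as $\lambda\searrow1$. Fix $\lambda$ with $\lambda^4t_0<E'$.

Put $\delta=(\lambda^2/L)^\theta$ and $\mu=\delta^{3/2}$. All asymptotic notation below refers to $L\to\infty$. Let $h$ and $k$ be the Moreau envelopes of $h_0$ and $k_0$ with parameter $\mu$. They are convex and differ from $h_0$ and $k_0$ by $O(\mu)$. Their gradients are bounded by $\lambda\beta$ and are $\mu^{-1}$-Lipschitz. Also $h\ge0=h(0)$, and $t=k-h$ is bounded below by a positive constant independent of $L$.

The function $h$ is an exact inf-convolution of three convex functions. So, with $v=\nabla h(x)$, we can write
$$x=a+\nu+\mu v,\qquad a\in Z,\quad v\in\lambda\sigma a+N_Z(a),\quad v\cdot\nu=\lambda s(\nu).\tag{2.5}$$
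If $v\in V$, then $\nu=0$. Differences between two such pairs therefore satisfy
$$\Delta v\cdot\Delta x\ge\lambda\sigma|\Delta a|^2+\mu|\Delta v|^2\ge\frac{\lambda\sigma}{1+\lambda\sigma\mu}|\Delta x|^2\ge\sigma|\Delta x|^2\tag{2.6}$$
for large $L$.

*The cross-section.* For small $\tau>0$, let $p(\zeta)=0$ for $\zeta\le\tau$. For $\zeta\ge\tau$ let
$$p(\zeta)=\begin{cases}\min\{(\zeta-\tau)/\tau,\ 1,\ \max\{(1-\zeta)/\tau,-1\}\}&\text{if }j=1,\\ \min\{(\zeta-\tau)/\tau,\ \max\{\sqrt2-\zeta,-\zeta/2\}\}&\text{if }j=2,\\ \min\{\zeta-\tau,\ \max\{2-\zeta,-\zeta/2\}\}&\text{if }j=3.\end{cases}$$
This function is continuous and piecewise affine. It is positive on an interval $(\tau,\zeta_1)$ and negative beyond $\zeta_1$. As $\tau\searrow0$, the primitive $\int_0^\zeta p$ converges uniformly to a function which rises to the maximum $1$, returns to $0$ at $\zeta=\gamma$, and is negative afterwards.

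Let $P$ be the primitive divided by its maximum, so that $P(\zeta_1)=1$. Fix $\tau$ so small that $P(\lambda\gamma)<0$ and
$$|P'|\le\lambda\ \ (j=1),\qquad P''\ge-\lambda\ \ (j=2),\qquad|P''|\le\lambda\ \ (j=3).\tag{2.7}$$
The function $S(\zeta)=P(\zeta)-\theta\zeta P'(\zeta)$ is Lipschitz. It vanishes for $\zeta\le\tau$, is constant for large $\zeta$, and has $S(\zeta_1)=1$.

*The function.* Define
$$f(x)=h(x)+t(x)P(\zeta),\qquad\zeta=\frac{e\cdot x}{\delta\,t(x)^\theta}.$$
Its gradient is locally Lipschitz and is given by
$$\nabla f=\nabla h+S(\zeta)\nabla t+me,\qquad m=\delta^{-1}t^{1-\theta}P'(\zeta).\tag{2.8}$$
For $j=1$ this gives $|\nabla f|\le\lambda/\delta+O(1)\le L$.

For $j=2,3$ we have, almost everywhere,
$$\nabla m=\delta^{-2}P''(\zeta)\,e+\delta^{-1}t^{-1/2}S'(\zeta)\nabla t.$$
Since $S'$ is bounded and has compact support, $S'(\zeta)\nabla\zeta=O(\delta^{-1})$. Hence
$$\nabla^2f=\delta^{-2}P''(\zeta)\,ee^T+O(\delta^{-3/2})$$
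almost everywhere, uniformly in $x$. Because $L=\lambda^2\delta^{-2}$, (2.7) gives the condition required of class $j$ for large $L$.

*Admissibility.* Near $0$ we have $f=h$, so $f(0)=0$ and $\nabla f(0)=0$. We claim that, for large $L$, every $(x,v)\in G$ has $\zeta\le\tau$. At such points $f=h\ge0$ and $\nabla f=\nabla h$, so admissibility will follow from (2.6).

Suppose instead that, along a sequence $L\to\infty$, there are points $x\in X_\varepsilon$ with $\nabla f(x)\in V$ and $\zeta>\tau$. By (2.8), $m$ is bounded, and so $P'(\zeta)\to0$. After passing to a subsequence, either $\zeta\to\tau$ or $\zeta\to\zeta_1$.

If $\zeta\to\tau$, then $m\ge0$ and $S(\zeta)\to0$. Moreover $e\cdot x$ is at least a fixed positive multiple of $\delta$, while $\mu=o(\delta)$. In (2.5) we therefore have $e\cdot\nu>0$, and
$$(\nabla h(x)+me)\cdot\nu\ge\lambda s(\nu).$$
Thus $\nabla h(x)+me\notin\lambda V$. This vector differs from $\nabla f(x)\in V$ by $o(1)$, which is impossible.

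If $\zeta\to\zeta_1$ and $E=\varepsilon$, then $f(x)\ge\lambda\varepsilon P(\zeta)>\varepsilon$ eventually, contrary to $x\in X_\varepsilon$.

If $\zeta\to\zeta_1$ and $E<\varepsilon$, then $\nabla f(x)=\nabla k(x)+me+o(1)$, and $e\cdot(x-\lambda w)=e\cdot x\to0$. Convexity of $k$ gives
$$\nabla f(x)\cdot(x-\lambda w)\ge k(x)-k(\lambda w)-o(1)=\lambda s(x-\lambda w)-o(1).$$
Since $\lambda w\notin\operatorname{cl}X$, the quantity $s(x-\lambda w)$ is bounded away from $0$ on $X$. The right side thus eventually exceeds $s(x-\lambda w)$, contrary to $\nabla f(x)\in V$. This proves the claim.

*The lower point.* Let $z=\lambda\gamma\delta t_0^\theta e$. Then $|z|\le\gamma(\lambda^4t_0/L)^\theta\le\gamma(E'/L)^\theta$. On $[0,z]$ we have $h\to0$, $\psi\to0$ and $t\to t_0$ uniformly. Since $P\le1$, it follows that $f+\psi\le t_0+o(1)<E'$ there. Finally, $f(z)\to t_0P(\lambda\gamma)<0$. $\square$

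## 3 Application to proximal point iterations

Pennanen's local proximal point algorithm [7], applied to the localization $G$, takes steps satisfying
$$\big(x_{k+1},\ c_k^{-1}(x_k-x_{k+1})\big)\in G.\tag{3.1}$$
Rockafellar [10, Theorem 4] showed that, under variational convexity and Pennanen's assumptions, steps near the solution can be computed as
$$x_{k+1}\in\operatorname*{argmin}_{|x|\le R}\Big\{f(x)+\frac1{2c_k}|x-x_k|^2\Big\}\tag{3.2}$$
with a sufficiently small radius $R$. Our results say how large $R$ can be.

**Theorem 4** (the size of the trust region). *Let $c_k\ge c>0$.*

(a) *Let $f$ be admissible and $0<R<\rho(f)$. Suppose that $|x_0|<R/2$, $|x_0|^2<2c\varepsilon$ and $c^{-1}|x_0|\mathbb B\subset V$. Then each problem (3.2) has a unique solution, which is interior to the ball and satisfies (3.1). The iterates converge to a minimizer of $f$ over $R\mathbb B$, and $f(x_k)\to0$. For $f\in\mathcal F_j(L)$, this applies to every positive $R$ less than a number $\rho$ satisfying (1.7).*

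(b) *Let $\kappa>1$ and $R=\kappa\gamma_j(E/L)^{\theta_j}$. For all large $L$ there is a $\mathcal C^1$ function $f\in\mathcal F_j(L)$ for which no solution of (3.2) satisfies (3.1), whatever the point $x_k\in R\mathbb B$, including $x_k=0$.*

**Proof.** In (a) we have $f\ge0$ on $R\mathbb B$. Suppose $|x_k|\le|x_0|$, and let $y$ be a minimizer in (3.2), which exists by lower semicontinuity. Comparison with the point $0$ gives
$$f(y)+\frac1{2c_k}|y-x_k|^2\le\frac1{2c_k}|x_k|^2.$$
Hence $|y-x_k|\le|x_k|$, $|y|<R$ and $f(y)<\varepsilon$. The vector $c_k^{-1}(x_k-y)$ belongs to $V$, and to $\partial f(y)$ by first-order optimality. This is (3.1), which has at most one solution by monotonicity.

For any $(x^*,0)\in G$, monotonicity also gives
$$|x_{k+1}-x^*|^2+|x_{k+1}-x_k|^2\le|x_k-x^*|^2.\tag{3.3}$$
Taking $x^*=0$ continues the induction and shows that $v_{k+1}=c_k^{-1}(x_k-x_{k+1})\to0$. By (1.5),
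$$0\le f(x_{k+1})\le v_{k+1}\cdot x_{k+1}\to0.$$
Any cluster point $x^*$ is thus an interior minimizer of $f$ over $R\mathbb B$, so $(x^*,0)\in G$. By (3.3), the whole sequence converges to it.

For (b), apply Lemma 3 with $E'=\kappa^{1/\theta_j}E$, so that $|z|\le R$. Every solution $y$ of (3.2) has $f(y)\le-\eta+2R^2/c$, which is negative for large $L$. Since $f(x)\ge0$ for all $(x,v)\in G$, condition (3.1) fails. $\square$

The barrier height in Theorem 1 and the criterion in Theorem 3 are exact. The radii in Theorems 2 and 4 are sharp to leading order as $L\to\infty$; we have not determined their exact values for fixed $L$.
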